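# A short proof of the patch complexity bound for an amended Adaptive Patch Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diessel's main theorem bounds the number of iterations of the Adaptive Patch Approximation Algorithm by the patch complexity of a bicriteria convex mixed-integer problem. We give a short proof of this bound after amending the update step so that it re-optimizes the newly created regions. The problem class, the two subproblems and the budget of five mixed-integer programs per iteration are retained, and the constant improves from 16 to 4.

An amendment is necessary. For every search tolerance $\beta\in(0,1)$, we exhibit a linear program and an admissible run of the algorithm in Diessel's preprint that needs $\Omega(\ln^2(1/\varepsilon))$ iterations to reach accuracy $\varepsilon$. The claimed bound for this instance is $O(\ln(1/\varepsilon))$.

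**Keywords:** Bicriteria optimization, patch complexity, greedy algorithm, rate of convergence

**AMS classification:** 90C29, 90C11, 90C59

## 1. Motivation and Concepts

The Pareto frontier of a bicriteria convex mixed-integer program can be approximated by line segments on which the discrete variables are constant. The least number $N(\varepsilon)$ of such *patches* that leaves an area of at most $\varepsilon$ uncovered is a natural benchmark for an algorithm.

Diessel [1] proposed a greedy method that finds patches by solving mixed-integer programs (MIPs) to within a factor $1-\beta$. Main theorem 4.1 of [1] asserts that this method solves at most five MIPs per iteration and stops within

$$
\frac{16}{1-\beta}\,\bar\lambda\bigl(N(\varepsilon/2)\bigr)\ln(1/\varepsilon) \tag{1}
$$

iterations, where $\bar\lambda$ is the almost linear complexity of monotone lower envelopes. Our aim is an elementary proof of this guarantee.

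### 1.1. Related work

The only earlier argument for (1) known to us is Diessel's. It analyses an idealized algorithm and then compares the actual algorithm with it through a tree of parent and child segments. All our statements about [1] refer to the preprint of 21 October 2020. We have not compared it with the journal version.

*Ideas used here.* From [1] we take the comparison with the envelope of an optimal approximation at level $\varepsilon/2$, and the observation that re-optimizing over a whole region makes the contribution of that region nonpositive. The final geometric recursion also appears there and is standard for greedy methods [2]. Separating intervals according to whether they contain a breakpoint of a comparison function is a device used in segmented regression by Acharya, Diakonikolas, Li and Schmidt [3].

### 1.2. Results and Organization of this paper

Section 2 fixes the setting. Section 3 amends the algorithm and proves (1) for it, with a smaller constant, for all $\varepsilon\in(0,1)$ and $\beta\in[0,1)$. The proof is a single count of breakpoints. It needs no idealized algorithm, no tree of segments and no case analysis of envelope updates.

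We do not prove (1) for the unamended algorithm, because Section 4 shows that this statement is false. That section is not used in the convergence proof.

## 2. Approximating Pareto frontiers with patches

### 2.1. Patches and patch complexity

We minimize an affine map $f=(f_1,f_2)$ over a set $X$ of pairs $(c,d)$, where $c$ is real and $d$ is integral. The slice $X_d$ belonging to each fixed $d$ is convex. Put $Z=f(X)$. As in [1], the ideal point is scaled to $(0,0)$, the nadir point is scaled to $(1,1)$, and optima are assumed to be attained.

A *patch* is a closed segment contained in one of the convex sets $f(X_d)+\mathbb R^2_{\ge0}$. Hence the following are patches:

- every subsegment of a patch;
- every horizontal segment extending to the right from a point of a patch;
- the *top edge* from $(0,1)$ to $(1,1)$, since a nondominated point with first coordinate $0$ has second coordinate at most $1$.

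We identify a nonvertical patch with an affine function on an interval $J$, its *range*, and call it a patch *over* $J$.

For $B\subseteq\mathbb R^2$ and $x\in[0,1]$ let

$$
B_y(x)=\inf\bigl(\{1\}\cup\{y\mid (x',y)\in B\text{ for some }x'\le x\}\bigr).
$$

The function $z=Z_y$ describes the Pareto frontier and satisfies $0\le z\le1$.

**Definition 2.1** (Difference volume and patch complexity [1]). The *difference volume* of a union $A$ of patches is
$$
\delta(A)=\int_0^1(A_y-z).
$$
The *patch complexity* $N(\varepsilon)$ is the least number of patches whose union has difference volume at most $\varepsilon$.

The *monotone lower envelope* of a union $B$ of segments is the function $x\mapsto\min\{y\mid (x',y)\in B,\ x'\le x\}$, wherever this is defined. We write $\bar\lambda(n)$ for its largest possible number of linear pieces when $B$ consists of $n$ segments. No estimate of $\bar\lambda$ will be needed.

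### 2.2. The two subproblems

Let $m$ and $p$ be patches such that the range $J$ of $p$ lies in the range of $m$. The *integrated improvement* of $p$ is
$$
I_m(p)=\int_J(m-p).
$$
It is $0$ if $J$ is a single point. The algorithm uses the two subproblems of [1].

- $\mathrm{Fit}(J)$ returns a patch over $J$ with minimal integral. We call such a patch *tight*.
- $\mathrm{Search}(m)$ returns a patch $p$ within the range of $m$ such that $I_m(p)\ge(1-\beta)I_m(q)$ for every patch $q$ within that range. Taking $q=m$ gives $I_m(p)\ge0$.

As in (1), the accuracy $1-\beta$ of the search is a given parameter.

*Realization by MIPs.* Each subproblem is a single MIP with endpoint variables $(x_i,y_i)\ge f(c_i,d)$, where $(c_i,d)\in X$ for $i=1,2$. For Fit, the $x_i$ are fixed and $y_1+y_2$ is minimized. For Search, the improvement is the product of

$$
w=x_2-x_1\qquad\text{and}\qquad h=m\Bigl(\frac{x_1+x_2}2\Bigr)-\frac{y_1+y_2}2 .
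$$

The MIP of [1] maximizes $\varphi(w)+\varphi(h)$, where $\varphi$ is a minimum of finitely many tangents to the logarithm. Since $\varphi$ is strictly increasing, an optimal solution minimizes $y_1+y_2$ for its own $x_1,x_2$. Thus *this MIP returns tight patches*. We use this only to save one MIP per iteration.

## 3. The amended algorithm and its convergence

### 3.1. Re-optimizing the new regions

We maintain a set $M$ of *reference patches* whose ranges, the *regions*, partition $[0,1]$.

**Main Algorithm 1: Adaptive patch approximation with refitting**

1. Set $A\leftarrow\emptyset$ and $M\leftarrow\{\text{top edge}\}$.
2. While $\delta(A)>\varepsilon$:
   - (a) For each new $m\in M$, store the candidate $p_m=\mathrm{Search}(m)$.
   - (b) Select $m\in M$ with the largest value $\Delta=I_m(p_m)$.
   - (c) Cut the region of $m$ at the endpoints of $p_m$ into at most three intervals $J$. Replace $m$ in $M$ by the patches $\mathrm{Fit}(J)$, and add these patches to $A$.

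The essential change is step (c). Algorithm 2 of [1] applies Fit to the old region, inserts one patch, and takes the segments of the resulting envelope as references. Here Fit is applied to the new regions, and its results become the references. Consequently, *every reference patch other than the initial one is tight*.

Step (b) ranks candidates by integrated improvement, as the analysis in [1] does. The pseudocode there ranks them by the decrease in $\delta$.

### 3.2. Convergence bound

We also write $M$ for the piecewise affine function formed by the reference patches. Values at the finitely many endpoints do not matter below.

**Lemma 3.1** (Only breakpoints contribute). *Suppose that $L\ge1$ distinct points of $(0,1)$ cut $[0,1]$ into intervals over each of which the function $g$ is a patch. Then at step (b) of every iteration*

$$
\int_0^1(M-g)\le\frac{2L\,\Delta}{1-\beta}.
$$

*Proof.* Consider a region $J$ with none of the $L$ points in its interior. Then $J\neq[0,1]$, so its reference patch is tight. Since $g$ is a patch over $J$, we get $\int_J(M-g)\le0$.

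The $L$ points cut the remaining regions into at most $2L$ intervals, because each such interval has one of the points as an endpoint. Let $J'$ be one of these intervals, lying in the region of $m$. Over $J'$ the function $g$ is a patch, so it competes in $\mathrm{Search}(m)$. Hence

$$
\int_{J'}(M-g)\le\frac{I_m(p_m)}{1-\beta}\le\frac{\Delta}{1-\beta}.
$$

As $\Delta\ge0$, summing gives the claim. ∎

**Main theorem 3.1** (Performance of the amended algorithm). *Let $\varepsilon\in(0,1)$ and $\beta\in[0,1)$. In the setting of Section 2, Main Algorithm 1 reaches $\delta(A)\le\varepsilon$ after at most*

$$
\left\lceil\frac{4}{1-\beta}\,\bar\lambda\bigl(N(\varepsilon/2)\bigr)\ln(1/\varepsilon)\right\rceil
$$

*iterations. With the MIPs of Section 2.2, each iteration solves at most five MIPs.*

*Proof.* If $N(\varepsilon/2)=0$, no iteration takes place. Otherwise let $S$ be a union of $N(\varepsilon/2)$ patches with $\delta(S)\le\varepsilon/2$. Put $g=S_y$ and $L=\bar\lambda(N(\varepsilon/2))$.

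The envelope of $S$ has at most $L$ pieces, each of which is part of a patch or of a horizontal extension of one. It is nonincreasing, so passing to $g$ adds at most one piece, an initial part of the top edge. Thus $g$ consists of at most $L+1$ patches. After further subdivision if necessary, Lemma 3.1 applies to $g$ and $L$.

We track the quantity
$$
E=\int_0^1(M-z).
$$
Initially $E\le1$. Each reference patch is contained in $A$ or is the top edge, so $A_y\le M$ and $\delta(A)\le E$ at all times.

Step (c) lowers $E$ by at least $\Delta$. Indeed, using $p_m$ on its range and $m$ on the rest of the region would lower $E$ by exactly $\Delta$, and Fit does at least as well on each interval.

At the start of an iteration we have $E>\varepsilon$, and therefore

$$
\frac E2\le E-\delta(S)=\int_0^1(M-g)\le\frac{2L\,\Delta}{1-\beta}.
$$

So each iteration multiplies $E$ by at most $1-(1-\beta)/(4L)$. After $k$ iterations,

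$$
\delta(A)\le E\le\exp\Bigl(-\frac{(1-\beta)k}{4L}\Bigr),
$$

which gives the iteration bound.

An iteration calls Search at most three times. The selected candidate is tight, so it serves as the result of Fit on its own range. At most two calls of Fit remain. ∎

**Remark 3.1** (Comparison with the original bound). Write (1) as $16T$. Then $\lceil4T\rceil\le16T$ whenever (1) allows at least one iteration.

The saving does not come from packing more work into an iteration. For $T\ge1$, even the total number of inserted patches is at most $3\lceil4T\rceil\le16T$. A search routine whose results are not tight requires a sixth subproblem per iteration, and for $T\ge1$ the total $6\lceil4T\rceil$ is still below $5\cdot16T$.

## 4. Why the algorithm has to be amended

### 4.1. The original update

In Algorithm 2 of [1], the references are the segments of the envelope $A_y$, starting from the top edge. Search supplies a candidate for each new segment. The stored candidate that decreases $\delta$ the most is selected. It is replaced by the result of Fit on the region of its reference if that result has strictly larger integrated improvement. The patch is then added to $A$, and the envelope is recomputed.

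**Proposition 4.1** (Failure of the bound for the original update). *For every $\beta\in(0,1)$ there is a bicriteria linear program with $N(\varepsilon)\le2$ for all $\varepsilon>0$, together with admissible answers of Search, on which Algorithm 2 of [1] needs $\Omega(\ln^2(1/\varepsilon))$ iterations as $\varepsilon\to0$.*

*This holds whether candidates are ranked by the decrease in $\delta$ or by integrated improvement over the current envelope, and whether or not the candidates of vanished segments are kept.*

### 4.2. Proof of the lower bound

*The instance.* Fix $\rho>2$ with $\rho\sqrt\beta>1$. Let $f$ be the identity on the triangle with vertices $(0,1)$, $(1,0)$ and

$$
(a,b)=\Bigl(\frac{3\rho-2}{5\rho-3},\ \frac1{3\rho-1}\Bigr).
$$

The frontier $z$ is convex and consists of two patches, so $N(\varepsilon)\le2$. Their slopes are $-\Lambda$ and $-\sigma$, where

$$
\Lambda=\frac{5\rho-3}{3\rho-1},\qquad \sigma=\frac{\Lambda}{2\rho-1}.
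$$

Put $\tau=(\rho-1)\sigma$ and $\ell_j=2^{-j}(1-a)$. For $j\ge0$ let $q_j$ be the chord of $z$ over $[a-\ell_j,a+\ell_j]$. It has slope $-\rho\sigma$, and

$$
q_j(x)-z(x)=\tau\,(\ell_j-|x-a|). \tag{2}
$$

*The chords are exact maximizers.* A patch whose range begins at $x$ improves on the top edge by at most $(1-x)(1-z(x)/2)$, with equality for the chord over $[x,1]$. This function of $x$ is log-concave, and on $[0,a]$ it equals $(1-x)(1+\Lambda x)/2$. It is therefore maximal at the stationary point $(\Lambda-1)/(2\Lambda)=a-\ell_0$. So $q_0$ is an optimal candidate for the top edge.

By (2), a patch over $[x_1,x_2]$ of width $w$ improves on $q_j$ by at most

$$
\tau w\Bigl(\ell_j-\frac{|x_1-a|+|x_2-a|}2\Bigr)\le\tau w\Bigl(\ell_j-\frac w2\Bigr)\le\frac{\tau\ell_j^2}2 .
$$

Equality holds for $q_{j+1}$, so it is an optimal candidate for $q_j$.

*Teeth.* A *tooth* with tip $t$ and width $w$ is a part of the envelope over an interval $[t-w,t]\subseteq[a,1]$ that has the form

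$$
\min\{z(t-w),\ z(t)+\rho\sigma(t-x)\}.
$$

It consists of a horizontal segment $H$ over $[t-w,t-w/\rho]$ and a sloping segment $K$ over $[t-w/\rho,t]$. Its area above $z$ is $\tau w^2/(2\rho)$, which $H$ and $K$ share in the ratio $(\rho-1):1$.

*The answers of Search.* For the top edge return $q_0$, and for $q_j$ return $q_{j+1}$. For the segment $K$ of a tooth return the frontier over

$$
[\,t-w/\rho,\ t-\sqrt\beta\,w/\rho\,].
$$

Its integrated improvement is exactly $1-\beta$ times the area between $K$ and $z$, so this answer is admissible. For every other segment that occurs, $z$ is affine on its range, and we return the frontier over that whole range. This answer is optimal.

*The run.* We claim that after $q_0$ has been inserted, each iteration makes one of the following moves.

1. It inserts the next chord $q_j$. This leaves a remainder of $q_{j-1}$ on the left and creates a tooth with tip $a+\ell_{j-1}$ and width $\ell_j$ on the right.
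2. It replaces a left remainder, of a chord or of the top edge, by the frontier.
3. It replaces the segment $H$ of a tooth by the frontier. The horizontal extension of this patch leaves a tooth with the same tip and width $w/\rho$.

None of these moves changes the envelope further to the right, because the envelope already meets $z$ at the right end of the chord, remainder or tooth concerned.

We prove the claim by induction. Under either ranking, the next chord has positive value and a candidate already contained in $A$ does not. It remains to exclude the candidate of a segment $K$.

While $K$ is present, the value of its candidate is at most the area between $K$ and $z$. Since $\rho>2$, the candidate of $H$ has a strictly larger value. After move 3 on this tooth, the inequality $\sqrt\beta>1/\rho$ makes the old candidate of $K$ a proper initial part of the candidate of the new horizontal segment. It therefore ranks strictly lower until that candidate is inserted, and from then on it is contained in $A$.

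Thus the selected candidate always belongs to one of the three moves. It is an exact maximizer for its reference segment, so the comparison with Fit never replaces it. This proves the claim.

*Counting iterations.* For an integer $r\ge1$ let

$$
\varepsilon_r=\frac{\tau\ell_0^2}{2\rho}\,\rho^{-2r},
$$

and suppose that the run has reached $\delta(A)\le\varepsilon_r$. Let $q_n$ be the last chord inserted. By (2), its area above $z$ is $\tau\ell_0^2\,4^{-n}$, which forces $n\ge r$.

For $1\le j\le r$ let $k_j$ be the number of times that move 3 has been applied to the tooth created by $q_j$. This tooth now has width
$$
2^{-j}\rho^{-k_j}\ell_0\ge\rho^{-j-k_j}\ell_0 .
$$
Its area is at most $\varepsilon_r$, so $j+k_j\ge r$. The run has therefore used at least

$$
\sum_{j=1}^r(r-j)=\frac{r(r-1)}2
$$

iterations. Since $\ln(1/\varepsilon_r)=2r\ln\rho+O(1)$, the proposition follows. ∎

**Remark 4.1** (The gap in the original argument). The proof of Lemma 4.3 in [1] assumes that the parents of the current segments do not overlap. However, a segment and its child are both parents once the child has been refined while one of its siblings survives. In the run above, this happens to $q_0$ and $q_1$ when $q_2$ is inserted. Theorem 3.1 of [1], which concerns the idealized algorithm, is not affected.

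The example uses the freedom that [1] leaves in the choice of approximate maximizers. It makes no claim about the choices of a particular solver.

## 5. Conclusion and Future Work

When every reference patch is optimal on its own region, the advantage of an optimal approximation is confined to the intervals next to its breakpoints. Counting these intervals gives the patch complexity bound for the amended algorithm.

Under the original update, a single linear stretch of the frontier can consume logarithmically many iterations, and logarithmically many such stretches can arise. We leave open whether the original algorithm always satisfies (1) with an additional factor of order $\ln(1/\varepsilon)$.
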